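# Feasibility and Strong Stationarity in the Augmented Lagrangian Method for Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow, Raharja, and Schwartz applied the safeguarded augmented Lagrangian method to the continuous reformulation of cardinality-constrained problems and showed that feasible limit points are M-stationary under a tailored quasinormality condition. We prove that, if the subproblem tolerance is at most proportional to the inverse penalty parameter, the multiplier estimates stay bounded along the convergent subsequence and the limit itself is a KKT point of the reformulation. Quasinormality can then be replaced by a strictly weaker error bound, and the order of the tolerance is sharp. We also remove the feasibility assumption for a class of problems. For twice continuously differentiable data, every limit point is feasible if the subproblem solutions pass a weak curvature test and the ordinary constraints are convex, consistent, and depend on at most $s$ linear forms, where $s$ is the sparsity level. Sign constraints kept in the subproblems are not counted. The threshold $s$ is sharp.

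## 1 Introduction

*Cardinality-constrained optimization problems* (CC) ask for a best decision that uses at most $s$ of $n$ variables, as in the selection of a small portfolio. Burdakov, Kanzow, and Schwartz [7] expressed this combinatorial requirement by an auxiliary variable $y$ and the orthogonality constraint $x\circ y=0$. The result is a smooth *nonlinear program* (NLP), but it is degenerate wherever $x_i=y_i=0$ for some index $i$.

Kanzow, Raharja, and Schwartz [14] showed that the standard safeguarded *augmented Lagrangian method* (ALM) can nevertheless be used. According to their main result [14, Theorem 4.3], a limit point $(\hat x,\hat y)$ that is feasible and satisfies the constraint qualification (CQ) called CC-quasinormality is CC-M-stationary. They obtain a KKT point of the reformulation by replacing $\hat y$ afterwards. Later papers use CC-AM-regularity [15] or CC-PAM-regularity [18] together with Łojasiewicz-type assumptions, and [17] treats second-order stationarity under a constant rank condition. These results are all based on M-stationarity, and they all assume a feasible limit.

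For ordinary NLPs, the local error bound guarantees bounded ALM multipliers [3], see also [13]. This does not settle the matter here, since the error bound fails for the reformulation at degenerate points even if there are no other constraints. For the related complementarity-constrained problems, strong stationarity is derived in [11] by assuming that certain multipliers are bounded. The methods in [2, 5, 12] achieve strong guarantees by keeping the combinatorial constraints in the subproblems, which requires specialized subproblem solvers.

We stay with the standard ALM and improve the theorem of [14] in three respects.

1. **The conclusion.** Suppose that the tolerances and penalty parameters satisfy $\epsilon_k=O(1/\alpha_k)$, which is an admissible parameter choice in [14]. Under the hypotheses of [14], all multiplier estimates are then bounded along the convergent subsequence, and $(\hat x,\hat y)$ itself is a KKT point (Theorem 4.5). This can fail if $\alpha_k\epsilon_k\to\infty$, however slowly.

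2. **The constraint qualification.** With these tolerances, it suffices to have an error bound in $x$ for fixed $y=\hat y$. This condition follows from CC-quasinormality, and it can hold where CC-quasinormality, CC-AM-regularity, and CC-PAM-regularity all fail.

3. **The feasibility assumption.** For any tolerances, only the ordinary constraints have to be checked at the limit. If these are convex and consistent, nothing has to be checked in two cases (Theorem 4.3). In the first, the origin is feasible. In the second, the data are $C^2$, the subproblem solutions pass a curvature test, and a rank-type index of the constraints is at most $s$. Under a rank condition, Theorem 4.7 adds a nonasymptotic estimate.

The use of an error bound to control multipliers is taken from [3], and the importance of coupling tolerances to the outer parameter is known from relaxation methods [16]. Our new tool for items 1 and 2 is Lemma 4.4, which controls the multipliers at degenerate indices without any CQ. Item 3 rests on a null space argument of the kind used for concave sparsity penalties [8] and for Burer–Monteiro factorizations [6].

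Section 2 introduces the problem and the regularity conditions. Section 3 states the algorithm, and Section 4 contains its analysis. Section 5 gives counterexamples and an application to portfolio problems, and Section 6 concludes.

**Notation:** For $x\in\mathbb R^n$, let $I_\pm(x):=\{i\mid x_i\ne0\}$, $I_0(x):=\{i\mid x_i=0\}$, and $\|x\|_0:=|I_\pm(x)|$. The $j$-th largest of the numbers $|x_i|$ is $|x|_{[j]}$. We write $x\circ y$ for the componentwise product, $x_+$ for the componentwise positive part, $e$ for the vector of ones, and $e_i$ for the unit vectors. The norm $\|\cdot\|$ is Euclidean, $\nabla g$ is the transposed Jacobian of $g$, and $N_B(x)$ is the normal cone to a convex set $B$.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, and let $1\le s<n$ be an integer. Given bounds $-\infty\le l_i\le0\le u_i\le\infty$, put

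$$B:=\{x\in\mathbb R^n\mid l\le x\le u\},\qquad X:=\{x\in B\mid g(x)\le0,\ h(x)=0\}.$$

We consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad x\in X,\quad\|x\|_0\le s \tag{2.1}$$

and its reformulation

$$\min_{x,y} f(x)\quad\text{s.t.}\quad x\in X,\quad(x,y)\in Z, \tag{2.2}$$

where

$$Z:=\{(x,y)\mid n-e^Ty\le s,\ y\le e,\ x\circ y=0\}.$$

The setting of [14] is $B=\mathbb R^n$. If $(x,y)\in Z$, then $y$ has at least $n-s$ positive components, and hence $\|x\|_0\le s$. We measure infeasibility by

$$\varphi(x):=\tfrac12\|g(x)_+\|^2+\tfrac12\|h(x)\|^2,\qquad \xi(y):=(n-s-e^Ty)_+.$$

The constraints $g,h$ are called *convex* if all $g_i$ are convex and $h$ is affine. In this case, the gradient inequality gives

$$\nabla\varphi(x)^T(x-z)\ge2\varphi(x)\qquad\forall x\in\mathbb R^n,\ z\in X. \tag{2.3}$$

The following stationarity concepts are due to [7].

**Definition 2.1.** A feasible point $(\hat x,\hat y)$ of (2.2) is *CC-M-stationary* if there are $\lambda\ge0$, $\mu$, and $\omega$ with $\lambda^Tg(\hat x)=0$,

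$$0\in\nabla f(\hat x)+\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\omega+N_B(\hat x),$$

and $\omega_i=0$ for $i\in I_\pm(\hat x)$. It is *CC-S-stationary* if one can choose $\omega_i=0$ for all $i\in I_0(\hat y)$.

CC-S-stationarity is equivalent to the KKT conditions of (2.2). Our CQ concerns the system obtained from (2.2) by freezing $y$.

**Definition 2.2.** Let $(\hat x,\hat y)$ be feasible for (2.2), and define

$$F:=\{x\in X\mid x\circ\hat y=0\},\qquad\rho(x):=\big(2\varphi(x)+\|x\circ\hat y\|^2\big)^{1/2}.$$

The *branch error bound* holds at $(\hat x,\hat y)$ if there is $c>0$ such that $\operatorname{dist}(x,F)\le c\,\rho(x)$ for all $x\in B$ near $\hat x$.

To compare this with [14], count the finite bounds among the inequalities $g\le0$. Then $\hat x$ is *CC-quasinormal* if there is no $(\lambda,\mu,\omega)\ne0$ with both of the following properties:

- $\nabla g(\hat x)\lambda+\nabla h(\hat x)\mu+\omega=0$, $\lambda\ge0$, $\lambda^Tg(\hat x)=0$, and $\omega_i=0$ for $i\in I_\pm(\hat x)$.
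- Along some sequence $x^k\to\hat x$, each of the products $\lambda_ig_i(x^k)$, $\mu_ih_i(x^k)$, $\omega_ix_i^k$ is positive whenever its first factor is nonzero.

The next result is an instance of the known fact that quasinormality implies an error bound, cf. [9]. We include the short proof for $C^1$ data.

**Proposition 2.3.** *The branch error bound holds at a feasible point $(\hat x,\hat y)$ if $g$ and $h$ are affine or if $\hat x$ is CC-quasinormal.*

*Proof.* In the affine case, we use Hoffman's theorem [10]: the distance to a nonempty polyhedron is bounded by a multiple of the residual of its defining system.

In the second case, we may assume $B=\mathbb R^n$, since moving the bounds into $g$ changes neither $F$ nor the values of $\rho$ on $B$. Suppose that $z^k\to\hat x$ and $d_k:=\operatorname{dist}(z^k,F)>k\rho(z^k)$. Ekeland's variational principle provides a point $x^k$ with $\|x^k-z^k\|\le d_k/2$ that minimizes $\rho+\frac2k\|\cdot-x^k\|$. Then $x^k\to\hat x$ and $x^k\notin F$. Hence $\rho$ is differentiable at $x^k$, and $\|\nabla\rho(x^k)\|\le2/k$.

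On a subsequence, the unit vectors $(g(x^k)_+,h(x^k),x^k\circ\hat y)/\rho(x^k)$ converge to some $(\lambda,\mu,\gamma)$, where $\gamma$ vanishes on $I_0(\hat y)$. The triple $(\lambda,\mu,\gamma\circ\hat y)$ is therefore nonzero. Together with a tail of $\{x^k\}$, it has both properties above, a contradiction. ∎

The converse is false. Take $n=3$, $s=2$, $B=\mathbb R^3$, $h(x)=x_1-(x_2-1)^2$, $\hat x=e_2$, and $\hat y=e_3$. The branch error bound holds because $\nabla h(\hat x)=e_1$ and $e_3$ are linearly independent. On the other hand, $\hat x$ is the only solution of the tightened system $h(x)=x_1=x_3=0$, and it is not a KKT point for the objective $x_2$. Thus no CQ for the tightened system holds. This includes CC-quasinormality and the regularity conditions of [15, 18].

For the feasibility analysis, we count how many nonzero coordinates of a point are tied down by the constraints.

**Definition 2.4.** Let $g,h$ be $C^2$ and $x\in B$. Let $T(x)$ be the space of all $d\in\mathbb R^n$ with

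$$d_i=0\ \text{ if }x_i\in\{l_i,0,u_i\},\qquad\nabla g_i(x)^Td=0\ \text{ if }g_i(x)\ge0,\qquad\nabla h(x)^Td=0,$$

and let $Q(x):=\sum_ig_i(x)_+\nabla^2g_i(x)+\sum_ih_i(x)\nabla^2h_i(x)$. The *constraint index* of $x$ is

$$\kappa(x):=\|x\|_0-\max\{\dim V\mid V\subseteq T(x)\text{ a subspace with }d^TQ(x)d\le0\ \forall d\in V\}.$$

Since $\kappa(x)\le\|x\|_0$, the condition $\kappa(x)\le s$ is weaker than the cardinality constraint. It can often be verified in advance. Say that $g,h$ have *rank at most $r$* if they depend on $x$ only through $r$ linear forms. Equivalently, they are invariant under translations by a subspace $D$ of codimension at most $r$. For affine constraints, one can take the rank of the joint Jacobian as $r$.

Let $q(x)$ be the number of indices with $x_i\ne0$ and $x_i\in\{l_i,u_i\}$. Choosing $V=\{d\in D\mid d_i=0\text{ if }x_i\in\{l_i,0,u_i\}\}$ gives

$$\kappa(x)\le r+q(x). \tag{2.4}$$

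If $B$ consists of sign constraints only, then $q\equiv0$.

## 3 An Augmented Lagrangian Method

For $\alpha>0$ and $\Lambda=(\lambda,\mu,\zeta,\eta,\gamma)$, the augmented Lagrangian of (2.2) is

$$\begin{aligned}L(x,y,\Lambda;\alpha):=f(x)+\frac1{2\alpha}\Big(&\|(\alpha g(x)+\lambda)_+\|^2+\|\alpha h(x)+\mu\|^2+(\alpha(n-s-e^Ty)+\zeta)_+^2\\&+\|(\alpha(y-e)+\eta)_+\|^2+\|\alpha\,x\circ y+\gamma\|^2\Big).\end{aligned}$$

The following is the standard method from [4], with the box $B$ kept in the subproblems. For $B=\mathbb R^n$, it is the method studied in [14].

**Algorithm 3.1** (Safeguarded Augmented Lagrangian Method).

(S₀) Choose $\alpha_1>0$, $\tau\in(0,1)$, $\sigma>1$, and a nonempty compact box $\Omega\subseteq\mathbb R_+^m\times\mathbb R^p\times\mathbb R_+\times\mathbb R^n_+\times\mathbb R^n$. Set $k\leftarrow1$.

(S₁) Choose $\bar\Lambda^k=(\bar\lambda^k,\bar\mu^k,\bar\zeta^k,\bar\eta^k,\bar\gamma^k)\in\Omega$ and $\epsilon_k\ge0$, and let $L_k:=L(\cdot,\cdot,\bar\Lambda^k;\alpha_k)$. Compute $(x^k,y^k)\in B\times\mathbb R^n$ and $\nu^k\in N_B(x^k)$ with
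$$\|\nabla L_k(x^k,y^k)+(\nu^k,0)\|\le\epsilon_k.$$

(S₂) Define $\Lambda^k=(\lambda^k,\mu^k,\zeta^k,\eta^k,\gamma^k)$ by
$$\lambda^k:=(\alpha_kg(x^k)+\bar\lambda^k)_+,\qquad\mu^k:=\alpha_kh(x^k)+\bar\mu^k,\qquad\gamma^k:=\alpha_k\,x^k\circ y^k+\bar\gamma^k,$$
$$\zeta^k:=(\alpha_k(n-s-e^Ty^k)+\bar\zeta^k)_+,\qquad\eta^k:=(\alpha_k(y^k-e)+\bar\eta^k)_+.$$

(S₃) Let $P_k$ be the largest of the norms of
$$\min\Big\{-g(x^k),\frac{\bar\lambda^k}{\alpha_k}\Big\},\quad h(x^k),\quad\min\Big\{e^Ty^k-n+s,\frac{\bar\zeta^k}{\alpha_k}\Big\},\quad\min\Big\{e-y^k,\frac{\bar\eta^k}{\alpha_k}\Big\},\quad x^k\circ y^k.$$
Put $\alpha_{k+1}:=\alpha_k$ if $k=1$ or $P_k\le\tau P_{k-1}$, and $\alpha_{k+1}:=\sigma\alpha_k$ otherwise.

(S₄) Set $k\leftarrow k+1$ and go to (S₁).

We always assume that the algorithm generates an infinite sequence and that $\epsilon_k\to0$. Either $\alpha_k\to\infty$, or $\{\alpha_k\}$ is eventually constant. In the latter case $P_k\to0$, so every limit point is feasible.

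The next two assumptions are used only where stated.

**Assumption 3.2** (Tolerance). The sequence $\{\alpha_k\epsilon_k\}$ is bounded.

Since $\alpha_k\le\alpha_1\sigma^{k-1}$, the a priori choice $\epsilon_k=\sigma^{-k}$ satisfies this assumption.

For $C^2$ data and a fixed $\theta\ge0$, define the index sets

$$A_k:=\Big\{i\ \Big|\ g_i(x^k)+\frac{\bar\lambda_i^k}{\alpha_k}\ge-\frac{\theta}{\sqrt{\alpha_k}}\Big\},\qquad E_k:=\Big\{i\ \Big|\ y_i^k-1+\frac{\bar\eta_i^k}{\alpha_k}\ge-\frac{\theta}{\sqrt{\alpha_k}}\Big\}$$

and the quadratic form

$$\begin{aligned}H_k(d,v):={}&d^T\Big(\nabla^2f+\sum_i\lambda_i^k\nabla^2g_i+\sum_i\mu_i^k\nabla^2h_i\Big)d+2\sum_i\gamma_i^kd_iv_i\\&+\alpha_k\Big(\sum_{i\in A_k}(\nabla g_i^Td)^2+\|\nabla h^Td\|^2+(e^Tv)^2+\sum_{i\in E_k}v_i^2+\|y^k\circ d+x^k\circ v\|^2\Big),\end{aligned}$$

where all derivatives are evaluated at $x^k$.

**Assumption 3.3** (Curvature). The functions $f,g,h$ are $C^2$, and there is $\theta\ge0$ such that, for all $k$,
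$$H_k(d,v)\ge-\theta\|(d,v)\|^2$$
for all $(d,v)$ with $d_i=0$ whenever $x_i^k\in\{l_i,u_i\}$.

This is a weak version of the stopping test of the second-order ALM in [1], since $\theta$ need not tend to zero. Every local minimizer of $L_k$ on $B\times\mathbb R^n$ passes it with $\theta=0$. To see this, delete the terms $(\cdot)_+^2$ of $L_k$ whose argument is negative at the minimizer, and replace the others by ordinary squares. Locally, the resulting $C^2$ function majorizes $L_k$ and agrees with it at the minimizer, so it has the same point as a local minimizer. Its Hessian form is at most $H_k$.

Finally, we record the equations used in the analysis. By (S₁) and (S₂),

$$\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\circ y^k+\nu^k=a^k, \tag{3.1}$$
$$-\zeta^ke+\eta^k+\gamma^k\circ x^k=b^k, \tag{3.2}$$

with $\|(a^k,b^k)\|\le\epsilon_k$. Dividing by $\alpha_k$ and using that $(\cdot)_+$ is nonexpansive, we obtain

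$$\nabla\varphi(x^k)+x^k\circ y^k\circ y^k+\nu^k/\alpha_k=\tilde a^k, \tag{3.3}$$
$$x^k\circ x^k\circ y^k+(y^k-e)_+-\xi(y^k)e=\tilde b^k, \tag{3.4}$$

where

$$\begin{aligned}\alpha_k\|\tilde a^k\|&\le\epsilon_k+\|\nabla f(x^k)\|+\big(\|\nabla g(x^k)\|+\|\nabla h(x^k)\|+\|y^k\|\big)\|\bar\Lambda^k\|,\\ \alpha_k\|\tilde b^k\|&\le\epsilon_k+\big(\sqrt n+1+\|x^k\|\big)\|\bar\Lambda^k\|.\end{aligned} \tag{3.5}$$

## 4 Convergence Analysis

We first bound the auxiliary variables, then treat feasibility, and then stationarity. The first result is a quantitative form of [14, Proposition 4.1]. It shows that every limit point of $\{x^k\}$ extends to a limit point of $\{(x^k,y^k)\}$.

**Proposition 4.1.** *For all $k$, we have $\|y^k\|\le18n^2(1+\|\tilde b^k\|)$. In particular, $\{y^k\}$ is bounded on every subsequence on which $\{x^k\}$ is bounded.*

*Proof.* Omit the index $k$, and put $\xi:=\xi(y)$ and $t:=(\xi^2+\|(y-e)_+\|^2)^{1/2}$. Then

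$$\|y\|\le\|y\|_1=2e^Ty_+-e^Ty\le2(n+\sqrt n\,t)+t\le3n(1+t).$$

Multiply (3.4) by $y$. Since $y^T(y-e)_+\ge\|(y-e)_+\|^2$ and $-\xi\,e^Ty=\xi^2-(n-s)\xi$, we get $t^2\le nt+3n\|\tilde b\|(1+t)$. Distinguishing $t<1$ and $t\ge1$ gives $t\le n(1+6\|\tilde b\|)$, which proves the estimate. The last assertion follows from (3.5). ∎

The limit form of (3.4) has the following structure.

**Lemma 4.2.** *Suppose that $x_i^2y_i+(y_i-1)_+=\xi(y)$ for all $i$ and that $(x,y)\notin Z$. Then $\xi(y)>0$, all $y_i$ are positive, and there is a set $S$ of $s+1$ indices with $y_i<1$ and $x_i^2y_i=\xi(y)$ for all $i\in S$.*

*Proof.* If $\xi(y)=0$, the equations exclude $y_i>1$ and then give $x\circ y=0$, so that $(x,y)\in Z$. Hence $\xi(y)>0$, which forces $y_i>0$ for all $i$. Now $\sum_i(1-y_i)=s+\xi(y)>s$, and each summand is less than one. Thus at least $s+1$ summands are positive. ∎

Our feasibility result needs neither a CQ nor Assumption 3.2.

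**Theorem 4.3.** *Let $(\hat x,\hat y)$ be a limit point of a sequence generated by Algorithm 3.1. Suppose that*

*(i) $\nabla\varphi(\hat x)^T\hat x\ge0$, or*

*(ii) Assumption 3.3 holds and $\kappa(\hat x)\le s$.*

*Then $(\hat x,\hat y)\in Z$ and $-\nabla\varphi(\hat x)\in N_B(\hat x)$. In particular, $(\hat x,\hat y)$ is feasible for (2.2) in each of the following cases:*

*(a) $g(\hat x)\le0$ and $h(\hat x)=0$.*

*(b) The constraints $g,h$ are convex and $0\in X$.*

*(c) The constraints $g,h$ are convex, $X\ne\emptyset$, and (ii) holds.*

*Proof.* If $\{\alpha_k\}$ is bounded, the limit point is feasible and there is nothing to prove. Let $\alpha_k\to\infty$, and restrict $k$ to a subsequence converging to $(\hat x,\hat y)$. By (3.3)–(3.5), the vectors $\nu^k/\alpha_k$ converge to some $\hat\nu\in N_B(\hat x)$, and

$$\nabla\varphi(\hat x)+\hat x\circ\hat y\circ\hat y+\hat\nu=0,\qquad\hat x_i^2\hat y_i+(\hat y_i-1)_+=\xi(\hat y)\quad\forall i. \tag{4.1}$$

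If $(\hat x,\hat y)\in Z$, the first equation gives $-\nabla\varphi(\hat x)\in N_B(\hat x)$. Assume therefore that $(\hat x,\hat y)\notin Z$, and take $S\subseteq I_\pm(\hat x)$ from Lemma 4.2. We show that (i) and (ii) both fail.

Since $0\in B$, we have $\hat\nu^T\hat x\ge0$. Hence (4.1) gives $\nabla\varphi(\hat x)^T\hat x\le-\|\hat x\circ\hat y\|^2<0$, so (i) fails.

Suppose that (ii) holds, and let $V$ attain the maximum in Definition 2.4. Its elements are supported in $I_\pm(\hat x)$, and $\dim V\ge\|\hat x\|_0-s$. Since $|S|=s+1$, some $d\in V\setminus\{0\}$ is supported in $S$. Define

$$v_i:=-\hat y_id_i/\hat x_i\quad(i\in S),\qquad v_i:=0\quad(i\notin S).$$

Then $\hat y\circ d+\hat x\circ v=0$. Moreover, $d\in T(\hat x)$ implies $\nabla\varphi(\hat x)^Td=\hat\nu^Td=0$. Using both parts of (4.1), we find

$$\xi(\hat y)\,e^Tv=\sum_{i\in S}\hat x_i^2\hat y_iv_i=-\sum_{i\in S}\hat x_i\hat y_i^2d_i=0,$$

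so $e^Tv=0$. For large $k$, the pair $(d,v)$ is admissible in Assumption 3.3, and we have $A_k\subseteq\{i\mid g_i(\hat x)\ge0\}$ and $E_k\cap S=\emptyset$. Consequently, all squares in the last bracket of $H_k(d,v)$ tend to zero. Since $(\lambda^k,\mu^k,\gamma^k)/\alpha_k\to(g(\hat x)_+,h(\hat x),\hat x\circ\hat y)$, it follows that

$$0\le\lim_k\frac{H_k(d,v)}{\alpha_k}=d^TQ(\hat x)d+2\sum_{i\in S}\hat x_i\hat y_id_iv_i\le-2\|\hat y\circ d\|^2<0.$$

This contradiction proves the first assertion.

In case (a), we have $\nabla\varphi(\hat x)=0$, so (i) holds. In case (b), (i) follows from (2.3) with $z=0$. In cases (b) and (c), the inclusion $-\nabla\varphi(\hat x)\in N_B(\hat x)$ and (2.3) give $2\varphi(\hat x)\le\nabla\varphi(\hat x)^T(\hat x-z)\le0$ for any $z\in X$. Hence $\hat x\in X$. ∎

Thus, under (i) or (ii), a limit can be infeasible only if it is already an infeasible stationary point of the problem without the cardinality constraint. Since the tolerances are arbitrary, cases (a)–(c) can also replace the feasibility hypothesis in the convergence theorems of [14, 15, 18].

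We turn to stationarity. The analysis in [14] bounds the products $\gamma_i^ky_i^k$, which leaves $\gamma_i^k$ uncontrolled if $\hat x_i=\hat y_i=0$. The next lemma closes this gap.

**Lemma 4.4.** *Let Assumption 3.2 hold, let $\alpha_k\to\infty$, and suppose that $(x^k,y^k)\to(\hat x,\hat y)\in Z$ for $k\in K$. Put $J:=I_\pm(\hat y)$. Then*

$$\|\gamma^k\|=O\Big(1+\max_{j\in J}|\gamma_j^k|\Big)\qquad(k\in K).$$

*Proof.* We may assume that $I:=I_0(\hat y)$ is nonempty. Consider large $k\in K$, omit this index, and put $\Gamma:=1+\max_{j\in J}|\gamma_j|$. All constants below are independent of $k$. For $i\in I$, we have $y_i\to0$, and therefore $\eta_i=0$.

Multiply the $i$-th component of (3.2) by $\alpha y_i$ and use $\alpha x_iy_i=\gamma_i-\bar\gamma_i$. This yields

$$\gamma_i(\gamma_i-\bar\gamma_i)=\alpha y_i(\zeta-\eta_i+b_i)\qquad(i=1,\dots,n). \tag{4.2}$$

For $j\in J$, the numbers $|y_j|$ are bounded away from zero. By (4.2) and Assumption 3.2, there is thus $C>0$ with

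$$\alpha\|b\|\le C,\qquad\alpha|\zeta-\eta_j|\le C\Gamma^2\quad(j\in J). \tag{4.3}$$

For each $k$, one of two cases occurs.

*Case 1: $\alpha\zeta\le2C\Gamma^2$.* For $i\in I$, (4.2) gives $|\gamma_i(\gamma_i-\bar\gamma_i)|\le3C\Gamma^2|y_i|$. Since $\bar\gamma$ and $y$ are bounded, $|\gamma_i|=O(\Gamma)$.

*Case 2: $\alpha\zeta>2C\Gamma^2$.* Then $\zeta>0$ and, by (4.3), $\eta_j>0$ for all $j\in J$. By (S₂), this means

$$e^Ty<n-s+\bar\zeta/\alpha,\qquad y_j>1-\bar\eta_j/\alpha\quad(j\in J).$$

Since $(\hat x,\hat y)\in Z$, we have $|J|\ge n-s$. Subtracting the inequalities therefore gives

$$\alpha\sum_{i\in I}y_i\le\bar\zeta+e^T\bar\eta. \tag{4.4}$$

By (4.3), we also have $|b_i|\le\zeta/2$, so the weights $w_i:=\zeta/(\zeta+b_i)$ lie in $[2/3,2]$. For $i\in I$, identity (4.2) becomes $w_i\gamma_i(\gamma_i-\bar\gamma_i)=\zeta\alpha y_i$. Summing over $I$ and using (4.4), we obtain

$$\tfrac23\|\gamma_I\|^2\le2\|\bar\gamma\|\,\|\gamma_I\|+(\bar\zeta+e^T\bar\eta)\,\zeta.$$

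For any $i\in I$, (3.2) gives $\zeta=\gamma_ix_i-b_i=O(1+\|\gamma_I\|)$. Hence $\|\gamma_I\|^2=O(1+\|\gamma_I\|)$, and so $\|\gamma_I\|=O(1)$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let Algorithm 3.1 satisfy Assumption 3.2, and let $(x^k,y^k)\to(\hat x,\hat y)$ for $k\in K$. Suppose that one of the cases (a)–(c) of Theorem 4.3 applies, so that $(\hat x,\hat y)$ is feasible. Suppose further that the branch error bound holds at $(\hat x,\hat y)$, which is true in particular if $\hat x$ is CC-quasinormal. Then:*

1. *The sequence $\{(\Lambda^k,\nu^k)\}_{k\in K}$ is bounded.*
2. *Each of its limit points is a KKT multiplier of (2.2) at $(\hat x,\hat y)$. In particular, $(\hat x,\hat y)$ is CC-S-stationary.*
3. *For $k\in K$, the point $(x^k,y^k)$ violates the constraints of (2.2) by at most $O(1/\alpha_k)$.*

*Proof.* Throughout, $k\in K$ is large.

*Statement 1.* If $\{\alpha_k\}$ is bounded, the claim follows from (S₂) and (3.1). Let $\alpha_k\to\infty$. Take $F$ and $\rho$ from Definition 2.2, and put $\rho_k:=\rho(x^k)$ and $J:=I_\pm(\hat y)$. For $j\in J$, we have $|x_j^k|\le\rho_k/|\hat y_j|$. Hence (S₂) and Lemma 4.4 give

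$$\|\gamma^k\|=O(1+\alpha_k\rho_k). \tag{4.5}$$

Let $z^k$ be a point of $F$ nearest to $x^k$, and let $d^k:=x^k-z^k$. Then $z^k\to\hat x$ and $\|d^k\|\le c\rho_k$. We multiply (3.1) by $d^k$ and estimate the terms separately.

Since $g(z^k)\le0$ and $h(z^k)=0$, the mean value theorem and the continuity of the gradients yield

$$\nabla g_i(x^k)^Td^k\ge g_i(x^k)-o(1)\rho_k,\qquad\nabla h_i(x^k)^Td^k=h_i(x^k)+o(1)\rho_k.$$

Thus $\nabla\varphi(x^k)^Td^k\ge2\varphi(x^k)-o(1)\rho_k^2$. As $\lambda^k=\alpha_kg(x^k)_++O(1)$ and $\mu^k=\alpha_kh(x^k)+O(1)$, we obtain

$$\big(\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k\big)^Td^k\ge2\alpha_k\varphi(x^k)-o(1)\alpha_k\rho_k^2-O(\rho_k).$$

For $j\in J$, we have $z_j^k=0$ and hence $d_j^k=x_j^k$. Since $y_j^k/\hat y_j\to1$,

$$\sum_{j\in J}\gamma_j^ky_j^kd_j^k\ge(1-o(1))\,\alpha_k\|x^k\circ\hat y\|^2-O(\rho_k).$$

For $i\notin J$, we have $y_i^k\to0$. By (4.5),

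$$\sum_{i\notin J}|\gamma_i^ky_i^kd_i^k|\le o(1)(1+\alpha_k\rho_k)\rho_k.$$

Finally, $(\nu^k)^Td^k\ge0$ because $z^k\in B$, and $(a^k-\nabla f(x^k))^Td^k=O(\rho_k)$. Altogether,

$$(1-o(1))\,\alpha_k\rho_k^2\le O(\rho_k).$$

Hence $\{\alpha_k\rho_k\}$ is bounded. By (S₂) and (4.5), so are $\lambda^k$, $\mu^k$, and $\gamma^k$, and then (3.1) bounds $\nu^k$.

If $\hat y=e$, then $n-s-e^Ty^k\to-s<0$, so $\zeta^k=0$ eventually. Otherwise, $\hat y_i<1$ for some $i$. Then $\eta_i^k=0$ eventually, and the $i$-th component of (3.2) bounds $\zeta^k$. In both cases, (3.2) now bounds $\eta^k$.

*Statement 2.* Let $(\lambda,\mu,\zeta,\eta,\gamma,\nu)$ be a limit point. Then $\lambda,\zeta,\eta\ge0$ and $\nu\in N_B(\hat x)$, and (3.1) and (3.2) pass to the limit. It remains to check complementarity.

Let $g_i(\hat x)<0$. We have $\bar\lambda_i^k/\alpha_k\to0$. This is clear if $\alpha_k\to\infty$, and it follows from $P_k\to0$ otherwise. Hence $\lambda_i^k=0$ eventually, and $\lambda_i=0$. The same argument applies to $\zeta$ and $\eta$. Thus the KKT conditions hold, and Definition 2.1 is satisfied with $\omega=\gamma\circ\hat y$.

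*Statement 3.* By (S₂), the violation of each constraint is at most $(\|\Lambda^k\|+\|\bar\Lambda^k\|)/\alpha_k$. ∎

In cases (a) and (b), Theorem 4.5 uses only $C^1$ data and first-order subproblem solutions. Combining case (c) with (2.4) and Proposition 2.3 gives a result without any hypothesis on the limit point.

**Corollary 4.6.** *Let $g,h$ be affine with a joint Jacobian of rank at most $s$, let $B$ consist of sign constraints only, and let $X\ne\emptyset$. Under Assumptions 3.2 and 3.3, every limit point of Algorithm 3.1 is feasible and a KKT point of (2.2). The multiplier estimates are bounded on every subsequence on which $\{x^k\}$ is bounded.*

The rate in Theorem 4.5 is asymptotic, and its constant depends on the limit point. We close this section with an estimate for a single iteration.

**Theorem 4.7.** *Let Assumption 3.3 hold, and let $g,h$ have rank at most $r$. Consider an iteration with $\alpha_k\ge1$ and $r+q(x^k)\le s$. Let $R\ge1$ bound $\theta$, $\epsilon_k$, $\|\bar\Lambda^k\|$, $\|x^k\|$, and the norms of $\nabla f$, $\nabla^2f$, $\nabla g$, $\nabla h$ at $x^k$. Then*

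$$|x^k|_{[s+1]}+\operatorname{dist}\big(-\nabla\varphi(x^k),N_B(x^k)\big)\le C(n,R)\,\alpha_k^{-1/4},$$

*where $C$ is a universal polynomial.*

*Proof.* Omit the index $k$, and put $\delta:=1/\alpha\le1$ and $\xi:=\xi(y)$. By (3.5) and Proposition 4.1, there is a polynomial $C_0=C_0(n,R)$ with $\|y\|\le C_0$ and $\|\tilde a\|,\|\tilde b\|\le C_0\delta$. We first show that

$$\xi\le\max\{2(C_0+nR),\,4R^3\}\sqrt\delta. \tag{4.6}$$

Assume $\xi>2(C_0+nR)\sqrt\delta$. By (3.4), $x_i^2y_i+(y_i-1)_+\ge\xi/2$ for all $i$, so all $y_i$ are positive. Let $S$ index the $s+1$ smallest components of $y$. In the sum $\sum_i(1-y_i)=s+\xi$, the $s$ largest terms add up to less than $s$. Hence

$$1-y_i>\xi/n>2R\sqrt\delta\ge\bar\eta_i\delta+\theta\sqrt\delta\qquad(i\in S).$$

Therefore $S\cap E_k=\emptyset$, and $x_i^2y_i\ge\xi/2$ on $S$. In particular,

$$\xi\le2R^2,\qquad x_i^2\ge\xi/2,\qquad y_i\ge\xi/(2R^2)\qquad(i\in S).$$

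At least $s+1-q(x)\ge r+1$ indices in $S$ satisfy $l_i<x_i<u_i$. Thus the subspace $D$ from Section 2 contains a vector $d\ne0$ supported on these indices. Put $v_i:=-y_id_i/x_i$ on $S$ and $v_i:=0$ elsewhere, and scale so that $\|(d,v)\|=1$. The number $\Delta:=\|y\circ d\|^2=\|x\circ v\|^2$ satisfies

$$2\Delta\ge\frac{\xi^2}{4R^4}\|d\|^2+\frac\xi2\|v\|^2\ge\frac{\xi^2}{4R^4}.$$

Multiply (3.3) by $d$, multiply (3.4) by $v$, and add. The terms containing $\nabla\varphi$, $\nu$, and $(y-e)_+$ vanish, and the two cubic terms cancel. What remains is $-\xi\,e^Tv=\tilde a^Td+\tilde b^Tv$. Hence $|e^Tv|\le2C_0\delta/\xi\le\sqrt\delta$.

All derivatives of $g$ and $h$ along $d$ vanish, so Assumption 3.3 gives

$$-R\le H_k(d,v)=d^T\nabla^2f(x)d+2\sum_i\bar\gamma_id_iv_i-2\alpha\Delta+\alpha(e^Tv)^2\le2R-2\alpha\Delta+1.$$

Thus $2\Delta\le4R\delta$ and $\xi^2\le16R^5\delta$. This proves (4.6).

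Now put $\beta:=\xi+C_0\delta$. By (4.6), $\beta/\sqrt\delta$ is bounded by a polynomial in $n$ and $R$. The numbers $x_i^2y_i$ and $(y_i-1)_+$ never have opposite signs, so (3.4) yields

$$x_i^2|y_i|\le\beta,\qquad y_i\le1+\beta\qquad(i=1,\dots,n).$$

By (3.3), it follows that

$$\operatorname{dist}(-\nabla\varphi(x),N_B(x))\le C_0\delta+\|x\circ y\circ y\|\le C_0\delta+C_0^{3/2}\sqrt\beta.$$

It remains to show that $|x|_{[s+1]}\le R\sqrt{2n\beta}$. This is trivial if $2n\beta>1$. Otherwise, let $y_*$ be the $(s+1)$-th smallest component of $y$. Then

$$n-s-\beta\le e^Ty\le(s+1)y_*+(n-s-1)(1+\beta),$$

which gives $y_*\ge1/(2n)$. Hence $x_i^2\le2n\beta$ for at least $n-s$ indices. ∎

For affine constraints with $X\ne\emptyset$, inequality (2.3) and Hoffman's theorem turn Theorem 4.7 into the residual estimate $\sqrt{2\varphi(x^k)}\le c_HC(n,R)\alpha_k^{-1/4}$, where $c_H$ is a Hoffman constant of the system defining $X$.

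## 5 Examples

### 5.1 Sharpness of the Results

In this subsection, $B=\mathbb R^n$ and $\bar\Lambda^k=0$.

**Example 5.1** (Assumption 3.2 is sharp). Let $n=2$, $s=1$, and $f(x)=\frac12(x_1-1)^2+\frac12x_2^2$, with no constraints $g,h$. Every feasible point is CC-quasinormal. Let $\psi\ge1$ be any function with $\psi(\alpha)\to\infty$ and $\psi(\alpha)/\alpha\to0$ as $\alpha\to\infty$. Put

$$\epsilon_k:=\frac{\psi(\alpha_k)}{\alpha_k},\qquad t_k:=\psi(\alpha_k)^{-1/3},\qquad x^k:=\Big(\frac1{1+\alpha_kt_k^2},0\Big),\qquad y^k:=(t_k,1).$$

Then $\zeta^k=0$, $\eta^k=0$, $a^k=0$, and $\|b^k\|=\alpha_k(x_1^k)^2t_k\le1/(\alpha_kt_k^3)=\epsilon_k$. So this is a run of Algorithm 3.1. Since $P_k$ is positive and depends only on $\alpha_k$, the penalty parameter cannot become constant. Hence $\alpha_k\to\infty$ and $(x^k,y^k)\to(0,e_2)$.

The limit is not CC-S-stationary, because $\hat y_1=0$ and $\partial f(0)/\partial x_1=-1$. Moreover, $\gamma_1^k=(1-x_1^k)/t_k\to\infty$.

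In the next three examples $f=0$, so that $L_k=\alpha_k\pi$ with

$$\pi(x,y):=\varphi(x)+\tfrac12\big(\|x\circ y\|^2+\xi(y)^2+\|(y-e)_+\|^2\big).$$

Every stationary point of $\pi$ gives a constant run with $\epsilon_k=0$. If the point is a local minimizer, the run also satisfies Assumption 3.3.

**Example 5.2** (Corollary 4.6 needs Assumption 3.3). Let $t:=(n-s)/(n+1)$ and $h(x):=e^Tx-n-t^2$. This constraint has rank one. At $(x,y)=(e,te)$, we have $h(x)=-t^2$ and $\xi(y)=t$. Hence this infeasible point is stationary for $\pi$.

The following two examples use an elementary observation. Let $\pi_t(x,y)$ be continuous in $(t,x,y)$, and suppose that $\pi_0$ has a positive minimal value and a nonempty compact set of minimizers. Then, for small $t$, the function $\pi_t$ has a local minimizer with positive value. Indeed, take a closed ball containing the minimizers of $\pi_0$ in its interior. By uniform convergence, the minimum of $\pi_t$ over this ball is positive and is attained in the interior.

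**Example 5.3** (The rank threshold is sharp). Let $n=s+2$ and $h_i(x):=x_i+tx_n-1$ for $i=1,\dots,s+1$. The rank is $s+1$, and for $t\ne0$ the point $e_n/t$ is feasible for (2.1).

For $t=0$, problem (2.1) is infeasible. Setting $x_n=0$ does not increase $\pi_0$, and $\pi_0$ is coercive in the other variables. So its minimum is attained and positive. A minimizer cannot lie in $Z$, since stationarity would then give $\nabla\varphi=0$ and hence $\pi_0=0$. By Lemma 4.2, it satisfies $y_n>0$, and $\partial\pi_0/\partial x_n=x_ny_n^2=0$ gives $x_n=0$. The set of minimizers is therefore compact.

For small $t\ne0$, we thus obtain a feasible problem and a run that satisfies Assumptions 3.2 and 3.3 but has an infeasible limit.

Rank $s+1$ is also where feasibility becomes NP-hard. By a standard reduction, the $s+1$ equations $x+x'=e$, $w^Tx=w_0$ in $(x,x')\in\mathbb R^{2s}$ have an $s$-sparse solution exactly if the subset sum instance $(w,w_0)$ is solvable.

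**Example 5.4** (Sign constraints must stay in the subproblems). Let $n=s+1$ and $h(x):=tx_n-\sum_{i\le s}x_i-1$, and impose $x\ge0$ through $g(x):=-x$. For $t>0$, the point $e_n/t$ is feasible.

For $t=0$, the function $\varphi$ has a positive minimum, attained exactly when $x_i=-1/(s+1)$ for $i\le s$ and $x_n\ge0$. The function $\pi_0$ attains the same value, and it does so exactly when, in addition, $x_n=0$ and $y=e_n$. Hence $\pi_t$ has an infeasible local minimizer for small $t>0$. If the sign constraints are placed in $B$ instead, Corollary 4.6 applies.

**Example 5.5** (The exponent in Theorem 4.7 is sharp). Let $n=3$, $s=2$, $\alpha:=\alpha_1$, and $t:=\alpha^{-1/4}/3$. Take

$$f(x):=\tfrac12(x_1-x_2)^2,\qquad h(x):=(x_1+x_2-2,\ x_3-t).$$

Let $W$ be the set of all $x$ with $|x_1-x_2|\le1$, $|x_1+x_2-2|\le\frac12$, and $|x_3-\frac t2|\le\frac t4$. On $W$, we have $x_1,x_2\ge\frac14$. The number $w:=(1-y_3)_+$ satisfies $w\le\xi(y)+|y_1|+|y_2|$, so

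$$w^2\le33\big(\xi(y)^2+x_1^2y_1^2+x_2^2y_2^2\big).$$

Since $y_3^2\ge1-2w$, we get $\|x\circ y\|^2+\xi(y)^2\ge x_3^2(1-2w)+w^2/33\ge x_3^2-33t^4$. Thus, on $W\times\mathbb R^3$,

$$\frac2\alpha L_1(x,y)\ge\frac{(x_1-x_2)^2}\alpha+(x_1+x_2-2)^2+2\Big(x_3-\frac t2\Big)^2+\frac{t^2}2-\frac{33}{81\alpha}.$$

For large $\alpha$ and $x$ on the boundary of $W$, the right-hand side exceeds $t^2/2$. This is the value of $2L_1/\alpha$ at $x=(1,1,t/2)$, $y=e_3$. As $L_1$ is coercive in $y$, it has a local minimizer with $x$ in the interior of $W$. This point is an admissible first iterate with $|x|_{[3]}\ge\alpha^{-1/4}/12$, while $R$ can be chosen independently of $\alpha$.

### 5.2 Portfolio Optimization Problems

The experiments in [14] concern problems of the form

$$\min_x\ x^T\Sigma x\quad\text{s.t.}\quad w^Tx\ge\varrho,\quad e^Tx\le1,\quad0\le x\le u,\quad\|x\|_0\le s, \tag{5.1}$$

with covariance matrix $\Sigma$, expected returns $w$, and bounds $0<u_i<\infty$. We take $B=[0,u]$ and define

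$$\bar q:=\max\Big\{|I|\ \Big|\ I\subseteq\{1,\dots,n\},\ \sum_{i\in I}u_i\le1+\varrho^2/4\Big\}.$$

**Corollary 5.6.** *Suppose that the linear constraints of (5.1) are consistent and that $s\ge\bar q+2$. Under Assumptions 3.2 and 3.3, the whole sequence $\{(x^k,y^k,\Lambda^k)\}$ is bounded, and every limit point of $\{(x^k,y^k)\}$ is feasible and CC-S-stationary.*

*Proof.* The iterates are bounded by Proposition 4.1. Let $(\hat x,\hat y)$ be a limit point. If $\nabla\varphi(\hat x)^T\hat x\ge0$, it is feasible by Theorem 4.3(i) and (2.3). Otherwise, put $p_1:=(\varrho-w^T\hat x)_+$ and $p_2:=(e^T\hat x-1)_+$. Then

$$0>\nabla\varphi(\hat x)^T\hat x=p_1(p_1-\varrho)+p_2(p_2+1)\ge p_2-\varrho^2/4.$$

Hence $e^T\hat x\le1+\varrho^2/4$, and so $q(\hat x)\le\bar q$. By (2.4), $\kappa(\hat x)\le\bar q+2\le s$, and Theorem 4.3(c) gives feasibility.

By Proposition 2.3, Theorem 4.5 now applies to every convergent subsequence. In particular, no subsequence of $\{\|\Lambda^k\|\}$ tends to infinity. ∎

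For instance, if all $u_i\ge0.35$ and $|\varrho|\le0.4$, then $s\ge4$ suffices for any number of assets.

## 6 Final Remarks

With tolerances of order $1/\alpha_k$, the standard ALM computes KKT pairs of the degenerate program (2.2) at all feasible limits that satisfy the branch error bound. With a curvature test, feasibility is automatic for consistent convex constraints whose index is at most $s$. The order of the tolerance and the rank threshold are both sharp.

These results have two limitations. First, a KKT point of (2.2) with $\|\hat x\|_0<s$ need not be B-stationary for (2.1). Methods that handle the support explicitly, such as [5], obtain that property under a linear independence condition. Second, in the setting of Corollary 4.6, a sparse feasible point can also be found by linear programming. Our result shows that a general-purpose ALM needs no such preprocessing. It remains open which structured instances of rank greater than $s$ have the same property.
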